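# Convergence of Over-Parameterized Deep ReLU Networks via Low-Rank Gate Flips

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu, Li and Song proved that gradient descent (GD) and stochastic gradient descent (SGD) drive the training loss of a deep ReLU network to zero at a linear rate, once the width is polynomial in the depth and the number of samples. The hardest part of their proof controls the network under adversarial weight perturbations without losing a factor exponential in the depth.

We give a short, self-contained proof of the same theorem. It rests on two observations. Flipping a prescribed set of ReLU gates does not change the distribution by which a random layer stretches a vector. Moreover, a few flips change a product of layers by a matrix of *low rank*, on whose range the random output layer has small norm. The perturbation analysis then reduces to one moment computation and a deterministic induction.

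# 1 Introduction

Wide ReLU networks trained from random weights routinely fit their training data, although the objective is neither convex nor smooth. Allen-Zhu, Li and Song [1] proved that this happens for $L$ hidden layers and $n$ inputs at pairwise distance at least $\delta$. Their width and running time are polynomial in $n$, $L$ and $1/\delta$, and only the hidden layers are trained.

The obstacle is depth. A random layer has spectral norm about 2, so estimating the layers one at a time costs $2^L$. Independence between the layers removes this factor at initialization, but training destroys the independence. To get around this, [1] develops a stability theory from sparse-vector estimates, $\varepsilon$-nets, and a double induction that splits every error into an $\ell_2$ part and an $\ell_\infty$ part. We ask:

*Is there a short reason why depth costs only a polynomial?*

## 1.1 Our Result

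We reprove the main results of [1], its Theorems 1 and 2, with the same network, initialization, algorithms and success probability. We use no lemma of [1]. Our outside tools are standard probability inequalities and two classical Gaussian integrals.

| Task | In [1] | Here |
|---|---|---|
| Products of layers | Four spectral and sparse estimates, then a $2^L$-term expansion (Lemmas 7.3, 8.6) | One moment bound (Lemma 8.1) |
| Forward stability | Double induction with an $\ell_2/\ell_\infty$ splitting (Lemma 8.2, Claims 8.3, 8.5) | A deterministic induction in $\ell_2$ |
| Backward stability | Sparse backward estimates (Lemmas 7.4, 8.7) | A rank count (Lemma 8.2) |
| Gradient lower bound | Splitting the randomness of each neuron, then a net (Sections 9, 10) | The arcsine series |
| Semi-smoothness | A separate theorem (Section 11) | Integration along a segment |

Our contribution is the first three rows. The remaining steps adapt known ideas, credited below. We do not treat the extensions in [1] to other losses and architectures.

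## 1.2 Other Related Works

Zou, Cao, Zhou and Gu [16] gave a concurrent analysis for classification. Zou and Gu [17] lowered the width for GD to $\widetilde O(n^8L^{12}d/\delta^4)$, where $d$ is the output dimension, but they import the semi-smoothness theorem of [1]. Later works [4, 8, 15] use or refine perturbation estimates of the same kind.

The simplest related proof we know is due to Nguyen [10]. It draws its progress from training the output layer, and its conditions involve the product of the layers' spectral norms. It therefore covers neither a fixed output layer nor polynomial dependence on depth.

We borrow the following ideas.

- The sign symmetry of an unflipped layer is Fact 7.2 of [1]. Hanin and Nica [7] compute moments of the resulting products.
- Union bounds over activation patterns appear in [3, 11]. Counting flips through small pre-activations is as in [1, 16].
- Bounding a ReLU kernel by power series and the matrix Chernoff inequality follows [11, 12]. The order $\delta/\sqrt{\log n}$ for the kernel of Section 9 is due to Song (2026); see [2, Remark 4.7].
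- The path-length argument for GD is from [17], and the argument for SGD shortens the martingale proof of [1]. Appendix A adapts the distance potential of Liu et al. [9].

# 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a linear map. Tuples of matrices carry the Frobenius norm $\|\cdot\|_F$. The letters $c$ and $C$ denote small and large positive absolute constants, which may change between occurrences.

The data are pairs $(x_i,y_i^*)$ for $i\in[n]$, with $y_i^*\in\mathbb R^d$. The input dimension is arbitrary.

**Assumption 2.1.** *We have $\|x_i\|=1$, $\|y_i^*\|\le O(1)$, and $\|x_i-x_j\|\ge\delta$ for $i\ne j$, where $0<\delta\le 1/L$.*

The condition $\delta\le O(1/L)$ of [1] reduces to this one after shrinking $\delta$ by a constant factor. Throughout,
$$\lambda:=\delta/\sqrt{\log(3n)}.$$

Let $\phi(t)=\max\{t,0\}$, $h_{i,-1}=x_i$ and $W_0=A$. For $\ell=0,\dots,L$, the network computes
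$$g_{i,\ell}=W_\ell h_{i,\ell-1}\in\mathbb R^m,\qquad h_{i,\ell}=\phi(g_{i,\ell}),$$
and it outputs $Bh_{i,L}$. The *gate* of neuron $k$ in layer $\ell$ is $\mathbf 1\{(g_{i,\ell})_k\ge0\}$, and $D_{i,\ell}$ is the diagonal matrix of these gates.

At initialization all entries are independent. They are $\mathcal N(0,2/m)$ in $A,W_1,\dots,W_L$ and $\mathcal N(0,1/d)$ in $B\in\mathbb R^{d\times m}$. Only $W=(W_1,\dots,W_L)$ is trained. A superscript $(t)$ marks a quantity at iteration $t$.

**Assumption 2.2.** *The width $m\ge2$ satisfies $m\ge C\,n^4L^{11}d\,\lambda^{-4}\log^5m$.*

"With high probability" (w.h.p.) means with probability at least $1-e^{-\Omega(\log^2m)}$. Since $n,L,d\le m$, union bounds over samples and layers preserve this property.

## 2.1 Objective and Gradient

Let $r_i(W)=Bh_{i,L}-y_i^*$ and $r=(r_1,\dots,r_n)$. The objective is $F=\frac12\|r\|^2$. For a direction $V=(V_1,\dots,V_L)$, define
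$$J_i(W)V=\sum_{a=1}^L BD_{i,L}W_L\cdots D_{i,a+1}W_{a+1}D_{i,a}\,V_a h_{i,a-1},\tag{2.1}$$
and let $J$ stack $J_1,\dots,J_n$. Back-propagation computes $\nabla F_i=J_i^\top r_i$ and $\nabla F=J^\top r$. The algorithms are
$$W^{(t+1)}=W^{(t)}-\eta G^{(t)},\qquad G^{(t)}=\frac nb\sum_{i\in S_t}\nabla F_i(W^{(t)}),$$
where the $S_t$ are independent uniform $b$-element subsets of $[n]$. GD is the case $b=n$.

**Fact 2.3.** *Along any segment in weight space, the chain rule with $\phi'(t)=\mathbf 1\{t\ge0\}$ is valid at all but finitely many points. In particular, $r(W')-r(W)=\bar J\,(W'-W)$, where $\bar J$ is the average of $J$ over the segment from $W$ to $W'$.*

*Proof.* By induction on the layer, each pre-activation $u$ is continuous and piecewise polynomial along the segment, with finitely many pieces. On a piece where $u\not\equiv0$, we have $\phi(u)'=\mathbf 1\{u\ge0\}u'$ away from its finitely many roots. On a piece where $u\equiv0$, both sides vanish. Now integrate. ∎

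## 2.2 Standard Tools

- **(T1)** [6] A $k_1\times k_2$ standard Gaussian matrix has norm at most $\sqrt{k_1}+\sqrt{k_2}+t$, except with probability $e^{-t^2/2}$.
- **(T2)** [14] The average of $m$ i.i.d. variables of subexponential norm $O(1)$ is within $\tau\le1$ of its mean, except with probability $2e^{-cm\tau^2}$. A binomial variable of mean at most $1.2\nu$ exceeds $2\nu$ with probability at most $e^{-c\nu}$.
- **(T3)** [13] Let $Y_k$ be independent $N\times N$ matrices with $0\preceq Y_k\preceq\Lambda I$ and $\sum_k\mathbb EY_k\succeq\nu I$. Then $\sum_kY_k\succeq\frac\nu2I$, except with probability $Ne^{-\nu/(8\Lambda)}$.
- **(T4)** [5] For standard jointly Gaussian $X,Y$ with correlation $\rho$,
$$\Pr[X,Y\ge0]=\frac14+\frac{\arcsin\rho}{2\pi},\qquad \psi(\rho):=2\,\mathbb E\,\phi(X)\phi(Y)=\rho+\frac1\pi\int_\rho^1\arccos t\,dt.$$
The function $\psi$ increases from $0$ to $1$ on $[-1,1]$.
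- **(T5)** (Hoeffding) If $|X|\le a$, then $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{\theta^2a^2/2}$ for all real $\theta$. (Ville) A nonnegative supermartingale ever exceeds $e^p$ times its initial value with probability at most $e^{-p}$.

# 3 Our Results and Techniques

Assumptions 2.1 and 2.2 are in force from now on.

**Theorem 1** (gradient descent). *Let $\eta\le cd/(nL^2m)$. With high probability, GD satisfies*
$$F(W^{(t)})\le C\,n\log^2m\cdot\exp(-c\,\eta\lambda m\,t/d)\quad\text{for all }t\ge0.\tag{3.1}$$

**Theorem 2** (SGD). *Let $b\in[n]$, and suppose*
$$m\ge C\,\frac{n^{12}L^{19}d\log^5m}{b^4\lambda^8},\qquad \eta\le\frac{c\,b\lambda d}{n^3L^4m\log^2m}.$$
*With high probability, SGD with batch size $b$ satisfies (3.1).*

These contain Theorems 1 and 2 of [1]. For GD, the step size $\eta=\Theta\big(\frac{d\delta}{nL^2m}\big)$ gives $F(W^{(T)})\le\varepsilon$ with
$$T=O\Big(\frac{n^2L^2}{\delta^2}\log\frac{n\log m}\varepsilon\Big).$$
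For SGD, the step size $\eta=\Theta\big(\frac{b\delta d}{n^4L^4m\log^2m}\big)$ gives
$$T=O\Big(\frac{n^5L^4\log^2m}{b\delta^2}\log\frac{n\log m}\varepsilon\Big).$$
The factor $n\log m$ inside the logarithm comes from the initial loss, exactly as in [1, Sections 12 and 13]. The width depends on neither $\varepsilon$ nor the input dimension.

*Remark.* The statements in [1] leave their polynomials unspecified. For GD, our width $\widetilde O(n^4L^{11}d/\delta^4)$ is below both the $\widetilde O(n^{24}L^{12}d/\delta^8)$ chosen inside the proof in [1] and the bound of [17]. Section 6 discusses SGD.

# 4 Conceptual Messages and Technical Theorems

Both theorems follow from two properties of the Jacobian. First, it is non-degenerate at initialization.

**Theorem 3** (non-degeneracy). *With high probability, $J(W^{(0)})J(W^{(0)})^\top\succeq c\lambda\frac md I$.*

Second, it barely changes near initialization.

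**Theorem 4** (stability). *Let $\frac{d\log^2m}{m}\le\alpha\le\frac{c}{L^2\log m}$ and $\omega=\frac{\alpha^{3/2}}{1000L}$. With high probability, for all $i$ and all $W$ with $\|W-W^{(0)}\|_F\le\omega$,*
$$\|J_i(W)\|^2\le CL^2\,\frac md,\qquad \|J_i(W)-J_i(W^{(0)})\|^2\le C\alpha L^3\log m\cdot\frac md.$$

# 5 Proof Overview

**Step 1: prescribe the flips.** We name a set of gates in advance and flip them. Negating a row of weights still toggles that row's gate, so each layer still preserves squared norms in expectation. A product of such layers has norm $O(\sqrt L)$, except with probability $e^{-\Omega(m/L)}$. This allows a union bound over all small sets of flips.

**Step 2: count the rank.** Flipping $s$ gates changes a product by a matrix of rank at most $s$. On the range of that matrix, $B$ has norm $\widetilde O(\sqrt{s/d})$, far below its full norm of about $\sqrt{m/d}$.

**Step 3: go up the layers.** If few gates flip below layer $\ell$, then Step 1 shows that the input to layer $\ell$ moves little. Hence few gates flip in layer $\ell$. The constant in Step 1 is the same for every set of flips, so no constant compounds with depth.

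**Step 4: descend.** With a nearly constant, non-degenerate Jacobian, the loss contracts so fast that the iterates never leave the ball of Theorem 4.

# 6 A Notable Extension

The short proof of Theorem 2 yields smaller powers of $n$, but larger powers of $L$, than those chosen inside the proof in [1]. A slightly longer argument from the same two technical theorems improves on both the width and the iteration count chosen there. It is in Appendix A and is not needed for Theorems 1 and 2.

**Theorem 5** (SGD at the width of GD). *Under Assumptions 2.1 and 2.2 alone, let $b\in[n]$ and $\eta\le cd/(nL^2m\log^2m)$. With high probability, SGD satisfies (3.1) with the right-hand side multiplied by $nL^2/\lambda$.*

# Detailed Proofs

- Section 7 collects facts about the initial network.
- Sections 8 and 9 prove Theorems 4 and 3, and Section 10 combines them.
- Sections 11 and 12 prove Theorems 1 and 2.

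## 7 Properties at Random Initialization

All quantities in this section are taken at initialization.

**Lemma 7.1.** *Let $\alpha\ge(\log^2m)/m$. With high probability, for all $i\ne j$:*

*(a) $\frac12\le\|h_{i,\ell}\|\le2$ for $0\le\ell\le L$.*

*(b) The cosine of the angle between $h_{i,L-1}$ and $h_{j,L-1}$ lies in $[0,1-\delta^2/8]$.*

*(c) For $\ell\in[L]$, at most $2\alpha m$ coordinates of $g_{i,\ell}$ have absolute value at most $\alpha/\sqrt m$.*

*(d) $\|W_\ell\|\le5$ for $\ell\in[L]$, $\|B\|\le3\sqrt{m/d}$, and $\|r\|^2\le Cn\log^2m$.*

*Proof.* Let $\rho_\ell$ be the cosine between $h_{i,\ell}$ and $h_{j,\ell}$, and put $\tau=\delta^2/(24L)$. Then $m\tau^2\ge\log^2m$. Apply (T2) and (T4) to each layer in turn, conditionally on the earlier ones. With high probability, for all $i,j,\ell$, including $i=j$,
$$\left|\frac{\langle h_{i,\ell},h_{j,\ell}\rangle}{\|h_{i,\ell-1}\|\,\|h_{j,\ell-1}\|}-\psi(\rho_{\ell-1})\right|\le\tau.$$

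(a) The case $i=j$ gives $(1-\tau)^{L+1}\le\|h_{i,\ell}\|^2\le(1+\tau)^{L+1}$.

(b) For $i\ne j$ we get $\rho_\ell\le\frac{\psi(\rho_{\ell-1})+\tau}{1-\tau}\le\psi(\rho_{\ell-1})+3\tau$. On $[1-\delta^2/2,1]$ we have $\arccos t\le\pi\delta/2$, and hence $\psi(\rho)\le\rho+\delta^3/4$. Since $\psi$ is increasing and $\rho_{-1}\le1-\delta^2/2$, induction gives
$$\rho_{L-1}\le1-\delta^2/2+L(\delta^3/4+3\tau)\le1-\delta^2/8.$$
Also $\rho_{L-1}\ge0$, because both vectors have nonnegative entries.

(c) Given earlier layers satisfying (a), the coordinates of $g_{i,\ell}$ are i.i.d. centered Gaussians of variance at least $1/(2m)$. Each is that small with probability at most $2\alpha/\sqrt\pi\le1.2\alpha$. Apply (T2).

(d) Apply (T1) to $W_\ell$ and $B$ with $t=\sqrt m$, and to the Gaussian vector $Bh_{i,L}$ with $t=\log m$. ∎

## 8 Theorem 4: Stability against Adversarial Perturbations

Fix a sample and drop the index $i$. A union bound restores it at the end.

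For $E\subseteq[L]\times[m]$, let $D^E_\ell$ be $D^{(0)}_\ell$ with its $k$-th gate flipped whenever $(\ell,k)\in E$. In the degenerate case $h^{(0)}_{\ell-1}=0$, which Lemma 7.1(a) excludes w.h.p., set $D^E_\ell=0$ instead. For $1\le a\le\ell\le L$, put
$$M^E_{a,\ell}(W)=D^E_\ell W_\ell\cdots D^E_{a+1}W_{a+1}D^E_a,\qquad M^E_{a,\ell}=M^E_{a,\ell}(W^{(0)}),\qquad K=26\sqrt L.$$

### 8.1 One Set of Flips

**Lemma 8.1.** *For fixed $E,a,\ell$, we have $\Pr[\|M^E_{a,\ell}\|>K]\le e^{-m/(16L)}$.*

*Proof.* Fix a vector $z$ and let $z_j=M^E_{a,j}z$. Then $\|z_a\|\le\|z\|$, and $z_j=D^E_jW^{(0)}_jz_{j-1}$ for $j>a$.

Condition on the layers below $j$, which determine $z_{j-1}$ and $h^{(0)}_{j-1}$. If $h^{(0)}_{j-1}=0$, then $z_j=0$. Otherwise, let $w$ be a row of $W^{(0)}_j$. The map $w\mapsto-w$ preserves the law of $w$ and the value $\langle w,z_{j-1}\rangle^2$. It also almost surely toggles the gate of this row, *whether or not that gate belongs to $E$*. Hence $\|z_j\|^2$ is conditionally distributed as $X\|z_{j-1}\|^2$, where
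$$X=\frac2m\sum_{k=1}^m\xi_k\gamma_k^2$$
with independent fair bits $\xi_k\in\{0,1\}$ and standard Gaussians $\gamma_k$.

Let $p=\lfloor m/(8L)\rfloor\ge m/(16L)$. We use $x\le e^{x-1}$, together with $(1-u)^{-1/2}\le1+u/2+u^2$ for $0\le u\le\frac12$. These give
$$\mathbb EX^p\le e^{-p}\,\mathbb Ee^{pX}=e^{-p}\Big(\tfrac12+\tfrac12(1-4p/m)^{-1/2}\Big)^m\le e^{8p^2/m}\le e^{p/L}.$$
Write $M=M^E_{a,\ell}$. Multiplying over at most $L$ layers gives $\mathbb E\|Mz\|^{2p}\le e^p\|z\|^{2p}$.

Now let $z$ be an independent standard Gaussian vector. If $v$ is a top right singular vector of $M$, then $\|Mz\|\ge\|M\|\,|\langle v,z\rangle|$, and $\langle v,z\rangle$ is standard Gaussian given $M$. Therefore
$$(2p-1)!!\;\mathbb E\|M\|^{2p}\le e^p\,\mathbb E\|z\|^{2p}=e^p\,m(m+2)\cdots(m+2p-2)\le(2em)^p.$$
Since $(2p-1)!!\ge p!\ge(p/e)^p$, we get $\mathbb E\|M\|^{2p}\le(32e^2L)^p\le e^{-p}K^{2p}$. Markov's inequality finishes the proof. ∎

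### 8.2 All Small Sets of Flips

Let $s=3\alpha mL$, and call $E$ *small* if $|E|\le s$.

**Lemma 8.2.** *With high probability, for all small $E$ and all $a\le\ell$,*
$$\|M^E_{a,\ell}\|\le K\qquad\text{and}\qquad\|B(M^E_{a,L}-M^\emptyset_{a,L})\|\le CK\sqrt{s\log m/d}.$$

*Proof.* There are at most $(mL+1)^s\le m^{3s}$ small sets. The upper bound on $\alpha$ gives $m^{3s}\le e^{m/(32L)}$, so the first claim follows from Lemma 8.1.

Flipping one gate changes one factor of the product by a matrix of rank at most one. Hence $N=M^E_{a,L}-M^\emptyset_{a,L}$ has rank at most $s$. Let the columns of $U$ be an orthonormal basis of its range, so that $\|BN\|\le\|BU\|\,\|N\|$.

The matrix $U$ is independent of $B$, so $\sqrt d\,BU$ is a standard Gaussian matrix with $d\le s$ rows and at most $s$ columns. By (T1), $\|BU\|\le C\sqrt{s\log m/d}$ except with probability $m^{-4s}$. Take a union bound over $E$ and $a$, noting that $s\ge\log^2m$. Finally, $\|N\|\le2K$ by the first claim. ∎

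### 8.3 Proof of Theorem 4

Assume the events of Lemmas 7.1 and 8.2. The rest of the argument is deterministic. Let $W$ range over the ball of radius $\omega$ around $W^{(0)}$, and write $\Delta_j=W_j-W^{(0)}_j$. Then
$$\sum_j\|\Delta_j\|\le\sqrt L\,\omega\qquad\text{and}\qquad K\sqrt L\,\omega\le\alpha^{3/2}/36.$$

**Moving the weights with the gates held fixed.** For small $E$, telescoping gives
$$M^E_{a,\ell}(W)-M^E_{a,\ell}=\sum_{j=a+1}^{\ell}M^E_{j,\ell}\,\Delta_j\,M^E_{a,j-1}(W).$$
Thus $K'=\max_{a\le\ell}\|M^E_{a,\ell}(W)\|$ satisfies $K'\le K+K\sqrt L\,\omega K'\le K+K'/2$. Consequently
$$\|M^E_{a,\ell}(W)\|\le2K,\qquad\|M^E_{a,\ell}(W)-M^E_{a,\ell}\|\le K\alpha^{3/2}.\tag{8.1}$$

**Few gates flip.** We prove by induction on $\ell$ that, for every $W$ in the ball,

1. at most $3\alpha m$ gates of layer $\ell$ differ from their initial values, and
2. $\|h_\ell-h^{(0)}_\ell\|\le\alpha^{3/2}/6$, so in particular $\|h_\ell\|\le3$.

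Layer $0$ is not trained, so both hold for $\ell=0$. Suppose they hold for all layers below $\ell$. Then
$$\|g_\ell-g^{(0)}_\ell\|\le\|W^{(0)}_\ell\|\,\|h_{\ell-1}-h^{(0)}_{\ell-1}\|+\|\Delta_\ell\|\,\|h_{\ell-1}\|\le\tfrac56\alpha^{3/2}+3\omega\le\alpha^{3/2}.$$
If a gate flips, its pre-activation either started within $\alpha/\sqrt m$ of zero or moved by more than $\alpha/\sqrt m$. Lemma 7.1(c) allows at most $2\alpha m$ gates of the first kind, and the last display allows at most $\alpha m$ of the second. This proves claim 1.

Hence at every point of the ball, the true gates of layers $1,\dots,\ell$ are $D^E_1,\dots,D^E_\ell$ for some small $E$, which depends on the point. At a point $\widetilde W$ of the segment from $W^{(0)}$ to $W$, Fact 2.3 gives the derivative of $h_\ell$ as
$$\sum_{a=1}^{\ell}M^E_{a,\ell}(\widetilde W)\,\Delta_a\,h_{a-1}(\widetilde W).$$
By (8.1), its norm is at most $2K\cdot\sqrt L\,\omega\cdot3\le\alpha^{3/2}/6$. Integrating proves claim 2.

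**The Jacobian.** Let $E$ be the set of gates flipped at $W$, which we have shown to be small. By (2.1),
$$J_i(W)V=\sum_aBM^E_{a,L}(W)V_ah_{a-1}.$$
Since $\sum_a\|V_a\|\le\sqrt L\|V\|_F$, we get $\|J_i(W)\|\le\sqrt L\,\|B\|\cdot2K\cdot3\le CL\sqrt{m/d}$.

To compare with $W^{(0)}$, change the weights, the gates and the forward vectors one after another:
$$\begin{aligned}
\|J_i(W)-J_i(W^{(0)})\|\le\sqrt L\,\max_a\Big(&3\|B\|\,\|M^E_{a,L}(W)-M^E_{a,L}\|+3\|B(M^E_{a,L}-M^\emptyset_{a,L})\|\\
&+\|B\|\,K\,\|h_{a-1}-h^{(0)}_{a-1}\|\Big).
\end{aligned}$$
The first and third terms are at most $CK\alpha^{3/2}\sqrt{m/d}$, by (8.1) and claim 2. The second is at most $CK\sqrt{\alpha L\log m}\sqrt{m/d}$ by Lemma 8.2, and this bound dominates. Squaring proves Theorem 4. ∎

## 9 Theorem 3: Gradient Bound at Random Initialization

Condition on the layers below $L$, and assume they satisfy Lemma 7.1(a) and (b). Write $h_i=h^{(0)}_{i,L-1}$, and let $\Gamma$ be the Gram matrix of the unit vectors $h_i/\|h_i\|$.

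Let $w_k$ be the $k$-th row of $W^{(0)}_L$, and let $u_k\sim\mathcal N(0,I_d)$ be the $k$-th column of $\sqrt d\,B$. Keeping only the block $a=L$ of (2.1) gives
$$d\,JJ^\top\succeq\sum_{k=1}^mH_k\otimes u_ku_k^\top,\qquad (H_k)_{ij}=\langle h_i,h_j\rangle\,\mathbf 1\{\langle w_k,h_i\rangle\ge0,\ \langle w_k,h_j\rangle\ge0\}.$$
Each $H_k$ is a Gram matrix of trace at most $4n$.

**Expectation.** We have $t\arcsin t=\sum_{q\ge1}a_qt^{2q}$ on $[-1,1]$, where
$$a_q=\binom{2q-2}{q-1}\frac{4^{1-q}}{2q-1}\ge cq^{-3/2}.$$
Let $P=\operatorname{diag}(\|h_i\|)\succeq I/2$, and let $\Gamma^{\circ j}$ denote the entrywise power. By (T4),
$$\mathbb EH_k=P\Big(\frac14\Gamma+\frac1{2\pi}\sum_{q\ge1}a_q\Gamma^{\circ2q}\Big)P.$$
Every $\Gamma^{\circ j}$ is positive semidefinite, being a Gram matrix of tensor powers. For $q\ge4/\lambda^2$, the off-diagonal entries of $\Gamma^{\circ2q}$ are at most $e^{-q\delta^2/4}\le1/(3n)$. Diagonal dominance then gives $\Gamma^{\circ2q}\succeq I/2$. Hence
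$$\mathbb EH_k\succeq c\sum_{q\ge4/\lambda^2}q^{-3/2}\,I\succeq c\lambda I.$$

**Concentration.** Let $Y_k=(H_k\otimes u_ku_k^\top)\,\mathbf 1\{\|u_k\|^2\le6d\}$. These matrices are independent and satisfy $0\preceq Y_k\preceq24nd\,I$. By rotation invariance,
$$\mathbb E\big[u_ku_k^\top\mathbf 1\{\|u_k\|^2\le6d\}\big]=\theta I,\qquad\theta\ge1-\frac{\mathbb E\|u_k\|^4}{6d^2}\ge\frac12.$$
Since $u_k$ is independent of $H_k$, we have $\mathbb EY_k\succeq c\lambda I$. By (T3), $d\,JJ^\top\succeq\sum_kY_k\succeq c\lambda mI$, except with probability $nd\,e^{-c\lambda m/(nd)}\le e^{-\Omega(\log^2m)}$. ∎

## 10 The Landscape near Initialization

Let $4\mu$ be the lower bound in Theorem 3, and let $\beta$ be the first upper bound in Theorem 4. Thus
$$\mu=\Theta(\lambda m/d),\qquad\beta=\Theta(L^2m/d),\qquad\mu\le\beta.$$

**Corollary 10.1.** *Let $\kappa\ge1$ and $m\ge C\kappa^4n^4L^{11}d\,\lambda^{-4}\log^5m$. Let $\mathcal B$ be the closed Frobenius ball around $W^{(0)}$ of radius $R=14\sqrt{\kappa/\mu}\,\|r^{(0)}\|$. With high probability, $\|r^{(0)}\|^2\le Cn\log^2m$, and for all $W,W'\in\mathcal B$ and all $i$:*

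*(a) $\|J_i(W)\|^2\le\beta$, and so $\|J(W)\|^2\le n\beta$.*

*(b) $\|J_i(W)-J_i(W')\|^2\le\frac{\mu}{16\kappa n}$, and so $\|J(W)-J(W')\|\le\frac14\sqrt{\mu/\kappa}$.*

*(c) $\|J(W)^\top v\|_F^2\ge\mu\|v\|^2$ for all $v$.*

*Proof.* Apply Theorem 4 with $\alpha=c\lambda/(\kappa nL^3\log m)$, which lies in the permitted range. By Lemma 7.1(d),
$$R^2\le\frac{C\kappa nd\log^2m}{\lambda m},\qquad\text{while}\qquad\omega^2\ge\frac{c\lambda^3}{\kappa^3n^3L^{11}\log^3m}.$$
The width condition gives $R\le\omega$, so (a) and (b) hold. Part (c) follows from (b) and Theorem 3. ∎

Suppose $W$ and $W^+=W-\eta G$ both lie in $\mathcal B$. By Fact 2.3, their residuals satisfy $r^+=r-\eta\bar JG$. Expanding the square and using (a) and (b) gives
$$\|r^+\|^2\le\|r\|^2-2\eta\langle\nabla F(W),G\rangle+\tfrac\eta2\sqrt{\mu/\kappa}\,\|r\|\,\|G\|_F+\eta^2n\beta\|G\|_F^2.\tag{10.1}$$

## 11 Theorem 1: Convergence Rate of GD

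Apply Corollary 10.1 with $\kappa=1$. The step size satisfies $\eta\le1/(2n\beta)$.

Consider a step with both ends in $\mathcal B$. Here $G=\nabla F(W)$, and $\sqrt\mu\,\|r\|\le\|G\|_F$ by (c). So (10.1) becomes
$$\|r^+\|^2\le\|r\|^2-\eta\|G\|_F^2\le(1-\eta\mu)\|r\|^2.\tag{11.1}$$
In particular,
$$\eta\|G\|_F\cdot\sqrt\mu\,\|r\|\le\|r\|^2-\|r^+\|^2\le2\|r\|\big(\|r\|-\|r^+\|\big).$$
Thus the step has length at most $2(\|r\|-\|r^+\|)/\sqrt\mu$. This also holds when $r=0$, since then $G=0$.

Suppose $W^{(0)},\dots,W^{(t)}\in\mathcal B$. The step lengths telescope, so $\|W^{(t)}-W^{(0)}\|_F\le2\|r^{(0)}\|/\sqrt\mu$. The next step has length at most $\eta\sqrt{n\beta}\,\|r^{(0)}\|\le\|r^{(0)}\|/\sqrt\mu$, so $W^{(t+1)}\in\mathcal B$. By induction, (11.1) holds at every step, which gives (3.1). ∎

## 12 Theorem 2: Convergence Rate of SGD

Put $p=\log^2m$ and $\kappa=\frac{n^2\beta}{b\mu}=\Theta\big(\frac{n^2L^2}{b\lambda}\big)$. The hypotheses of Theorem 2 ensure that Corollary 10.1 applies and that $\eta\le1/(4n\beta\kappa p)$. Fix an initialization for which the corollary holds.

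**One step.** At any $W\in\mathcal B$ and for every batch $S$,
$$\|G\|_F\le\frac nb\sqrt\beta\sum_{i\in S}\|r_i\|\le\sqrt{\kappa\mu}\,\|r\|.\tag{12.1}$$
If $r=0$, the algorithm stays where it is. Otherwise let $X=\langle\nabla F(W),G\rangle/\|r\|^2$. Then $X^2\le n\beta\kappa\mu$ by (a) and (12.1). Also $\mathbb EX\ge\mu$ by (c), because $\mathbb EG=\nabla F(W)$.

Suppose $W^+\in\mathcal B$ for every batch. Then (10.1) gives $\|r^+\|^2\le\|r\|^2\exp(-2\eta X+\frac34\eta\mu)$. By Hoeffding's lemma,
$$\mathbb E\|r^+\|^{2p}\le\|r\|^{2p}\exp\big(-\tfrac54\eta\mu p+2\eta^2p^2n\beta\kappa\mu\big)\le e^{-\eta\mu p/2}\|r\|^{2p}.\tag{12.2}$$

**All steps.** Let $\sigma$ be the first time $t$ at which $\|r^{(t)}\|^2>e^{1-\eta\mu t/2}\|r^{(0)}\|^2$. For $t<\sigma$, induction and (12.1) show that, whichever batch is drawn,
$$\|W^{(t+1)}-W^{(0)}\|_F\le\eta\sqrt{e\kappa\mu}\,\|r^{(0)}\|\sum_{j\ge0}e^{-\eta\mu j/4}\le8\sqrt{e\kappa/\mu}\,\|r^{(0)}\|\le R.$$
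So (12.2) applies at every $t<\sigma$. The process $\big(e^{\eta\mu t/2}\|r^{(t)}\|^2\big)^p$, stopped at $\sigma$, is therefore a nonnegative supermartingale. Ville's inequality gives $\Pr[\sigma<\infty]\le e^{-\log^2m}$. On the event $\sigma=\infty$ we have (3.1). ∎

# Appendix

## A Theorem 5: SGD at the Width of GD

Apply Corollary 10.1 with $\kappa\ge8$ a large absolute constant. Put $p=\log^2m$, so that $\eta\le1/(2n\beta p)$. Let $\mathcal B'$ be the concentric ball of radius $R/2$. Let $Z=\{z\in\mathcal B:r(z)=0\}$, and let $u(W)$ be the Frobenius distance from $W$ to $Z$.

**The residual controls the distance.** Let $J^\dagger$ be the pseudo-inverse of $J(W^{(0)})$. By (c), it is a right inverse of norm at most $1/\sqrt\mu$. The move $W\mapsto W-J^\dagger r(W)$ therefore has length at most $\|r(W)\|/\sqrt\mu$. If both ends lie in $\mathcal B$, the new residual is $(J(W^{(0)})-\bar J)J^\dagger r(W)$, whose norm is at most $\|r(W)\|/2$ by (b).

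Iterating this move shows that $u(W)\le2\|r(W)\|/\sqrt\mu$ whenever $W\in\mathcal B'$ and $\|r(W)\|/\sqrt\mu\le R/4$. This applies to $W^{(0)}$, so $u\le R$ on all of $\mathcal B'$. Together the two bounds give
$$u(W)\le4\|r(W)\|/\sqrt\mu\qquad\text{for all }W\in\mathcal B'.\tag{A.1}$$

**One step.** Let $W\in\mathcal B'$ and $z\in Z$. By Fact 2.3, (a) and (b),
$$\|r_i\|^2\le\beta\|W-z\|_F^2,\qquad J_i(W)(W-z)=r_i+e_i,\qquad\|e_i\|^2\le\frac{\mu}{128n}\|W-z\|_F^2.$$
Put $Q=\frac nb\sum_{i\in S}\|r_i\|^2$. We have $\|G\|_F^2\le n\beta Q$ and $2\langle r_i,r_i+e_i\rangle\ge\|r_i\|^2-\|e_i\|^2$. Expanding the square gives
$$\|W^+-z\|_F^2\le\big(1+\tfrac{\eta\mu}{128}\big)\|W-z\|_F^2-\tfrac\eta2Q.\tag{A.2}$$

Take $z$ nearest to $W$. If $u(W)=0$, the algorithm stays where it is. Otherwise let $X=\eta Q/(2u(W)^2)$. Then $0\le pX\le1$, and $\mathbb EX\ge\eta\mu/32$ by (A.1). Using $e^{-x}\le1-x/2$ on $[0,1]$,
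$$\mathbb E\,u(W^+)^{2p}\le u(W)^{2p}e^{p\eta\mu/128}\,\mathbb Ee^{-pX}\le e^{-p\eta\mu/128}u(W)^{2p}.$$
Let $\sigma$ be the exit time from $\mathcal B'$, and write $u_t=u(W^{(t)})$. By Ville's inequality, w.h.p.
$$u_t^2\le e^{1-\eta\mu t/128}u_0^2\qquad\text{for all }t\le\sigma.\tag{A.3}$$

**No exit.** Cut time into blocks of $N=\lceil1/(\eta\mu)\rceil$ steps. Throughout block $k$, apply (A.2) with the fixed point $z$ nearest to $W^{(kN)}$. Up to time $\sigma$, the iterates of that block stay within $2u_{kN}$ of $z$, and hence within $3u_{kN}$ of $W^{(kN)}$. By (A.3) and (A.1), for all $t\le\sigma$,
$$\|W^{(t)}-W^{(0)}\|_F\le3\sqrt e\,u_0\sum_{k\ge0}e^{-k/256}\le C\|r^{(0)}\|/\sqrt\mu.$$
This $C$ does not depend on $\kappa$, so the right-hand side is at most $R/2$ once $\kappa$ is large enough. Thus $\sigma=\infty$. Finally, $F(W^{(t)})\le n\beta u_t^2/2$, so (A.1) and (A.3) prove Theorem 5. ∎
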